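\documentclass[12pt,reqno]{amsart}
\usepackage{fullpage}
\usepackage{amssymb,amsmath}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\renewcommand{\subset}{\subseteq}
\renewcommand{\epsilon}{\varepsilon}
\newcommand{\abs}[1]{\left|#1\right|}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\embolden}[1]{\textbf{#1}}

\begin{document}

\title{Tree/Endofunction Couplings on Arbitrary Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let each vertex of a finite, connected, undirected graph with positive edge weights take one independent random walk step. This defines a random mapping $f$, with $c(f)$ cycles. We couple $f$ with the weighted random spanning tree so that, with probability one, the tree contains every edge of $f$ except for at most two edges from each cycle. The two edge sets then differ in at most $4c(f)-1$ edges, and the constant $4$ is optimal. If every holding probability of the walk is at least $3-2\sqrt2$, we obtain exactly $2c(f)-1$ edges, and this threshold is also optimal. These results extend the edge bound of the R\'enyi-Joyal bijection from complete graphs to arbitrary graphs. As an application, we prove Chernoff-type bounds for leaves of random spanning trees, with an additive error governed by the expected number of cycles of $f$.
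\end{abstract}
\maketitle

\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}\label{secintro}

Let $G$ be a connected graph on $n$ vertices, and let $f$ send each vertex to one of its neighbors. The $n$ edges $\{v,f(v)\}$ form $c(f)$ components, with one cycle in each. To reach a spanning tree we must delete an edge from every cycle and add at least $c(f)-1$ edges, so at least $2c(f)-1$ changes are needed. It is easy to do this for a single $f$. The difficulty is to do it for all $f$ at once, in such a way that a uniformly random mapping becomes a uniformly random spanning tree.

When $G$ is the complete graph with a loop at each vertex, Heilman \cite[Theorem 1.1]{heilman22} showed that the R\'enyi-Joyal bijection, which sends mappings to doubly rooted trees, makes at most $2c(f)$ changes. By the previous paragraph, this cannot be lowered on the complete graph. However, the bijection joins vertices of different cycles, and in another graph the required edges need not exist.

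The purpose of this paper is to remove the restriction to complete graphs. We show that on every graph it suffices to give up two edges of each cycle, and that on some graphs this cost is necessary.

\subsection{History of Tree/Endofunction Correspondences}

Joyal's bijection \cite{joyal81} keeps the edges of $f$ that are off the cycles and rearranges the cyclic vertices into a path. Heilman's version orders that path by R\'enyi's correspondence between permutations and linear orders. Bijections that break cycles and link them together were given by E\u{g}ecio\u{g}lu and Remmel for complete graphs and complete multipartite graphs \cite{er86,er94}, and by Remmel and Williamson for filtered digraphs \cite{rw02}. Aldous, Miermont and Pitman \cite{amp04} used a randomized Joyal correspondence for mappings whose values are i.i.d.\ but not uniform. Each of these constructions relies on the special structure of the underlying graph.

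For general graphs, the closest earlier work is by M\'esz\'aros and Peled \cite[Theorem 1]{mp26}. For a connected simple graph of minimum degree $k\geq2$, they couple the uniform spanning tree with the random mapping so that the expected number of differing edges is $O(n\log k/\sqrt k)$. Their proof combines an estimate for the number of spanning trees with Marton's coupling lemma. It controls the average cost in terms of $k$, whereas Heilman's theorem controls the cost of every mapping in terms of its own cycles. We prove bounds of the latter kind.

\subsection{Our Contribution}

A \textbf{network} is a finite undirected graph $G=(V,E)$, with loops and parallel edges allowed, together with weights $w\colon E\to(0,\infty)$. Let $d(v)$ be the total weight of the edges at $v$, each loop being counted once. A \textbf{mapping} $f$ on $G$ assigns to each vertex $v$ an incident edge $e_f(v)$, whose other endpoint is denoted $f(v)$. A \textbf{cycle} of $f$ is a periodic orbit, of any length $\geq1$, and $c(f)$ is the number of cycles. Let $E(f)$ be the multiset of undirected edges $e_f(v)$, $v\in V$. As in \cite{heilman22}, an edge chosen by both of its endpoints is counted twice, also in the symmetric difference $\Delta$.

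In the \textbf{random mapping}, the vertices choose independently, and $v$ chooses an incident edge $e$ with probability $w(e)/d(v)$. We write $p(u,v):=\P(f(u)=v)$ for the transition matrix of the random walk on $G$. The \textbf{random spanning tree} $T$ has probability proportional to the product of its edge weights. When all weights are $1$, both $f$ and $T$ are uniform.

\begin{theorem}[\embolden{Two Edges per Cycle}]\label{thm1}
Let $G$ be a connected network with at least two vertices. The random mapping $f$ and the random spanning tree $T$ can be coupled so that, with probability one, $T$ contains $e_f(v)$ for all $v$ outside a set consisting of at most two vertices from each cycle of $f$. In particular, with probability one,
\begin{equation}\label{maineq}
\abs{E(f)\,\Delta\,E(T)}\leq 4c(f)-1.
\end{equation}
The constant $4$ is optimal, even in expectation. For any $K<4$ and $L\in\R$, there is a connected simple graph with unit weights on which every coupling satisfies $\E\abs{E(f)\,\Delta\,E(T)}>K\,\E c(f)+L$.
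\end{theorem}

Heilman's exact bound holds on every graph once the walk is slightly lazy.

\begin{theorem}[\embolden{One Edge per Cycle}]\label{thm2}
Let $G$ be a connected network with at least two vertices such that $p(v,v)\geq3-2\sqrt2=0.1715\ldots$ for all $v\in V$. Then $f$ and $T$ can be coupled so that, with probability one,
\begin{equation}\label{lazyeq}
\abs{E(f)\,\Delta\,E(T)}=2c(f)-1.
\end{equation}
For every $0<\theta<3-2\sqrt2$, there is a connected network with $p(v,v)\geq\theta$ for all $v$ on which no such coupling exists.
\end{theorem}

The number of mappings on $G$ need not be a multiple of the number of spanning trees. Apart from this rounding, the couplings can be made into bijections.

\begin{cor}[\embolden{Bijective Form}]\label{bijcor}
Let $G$ be a connected network with unit weights, at least two vertices, and $\tau$ spanning trees. Let $M:=\tau^{-1}\prod_{v\in V}d(v)$. There is a function $R$ from the mappings on $G$ to the spanning trees of $G$ such that every tree has $\lfloor M\rfloor$ or $\lceil M\rceil$ preimages, and for all mappings $f$,
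$$\abs{E(f)\,\Delta\,E(R(f))}\leq4c(f)-1.$$
If $p(v,v)\geq3-2\sqrt2$ for all $v$, then $4c(f)-1$ can be replaced by $2c(f)-1$.
\end{cor}

If $M$ is an integer, numbering the preimages of each tree gives a bijection from mappings to pairs $(T,i)$ with $1\leq i\leq M$. On the complete graph with loops, $M=n^2$, and $i$ plays the role of the two roots. For that graph with $n\geq6$, Theorem \ref{thm2} does not apply, so our results give the constant $4$ where \cite{heilman22} gives $2$. Theorem \ref{thm1} shows that this loss is unavoidable in a bound valid for all graphs. Also, our proofs show existence and do not give an efficient algorithm.

Let $\lambda:=\E c(f)$. Theorem \ref{thm1} determines the smallest possible value of $\E\abs{E(f)\,\Delta\,E(T)}$ on each network: it lies between $2\lambda-1$ and $4\lambda-1$. For a simple graph with unit weights and minimum degree $k$, we have $\lambda\leq(n/k)(2+\log k)$ by Lemma \ref{cyclemean}, so the bound of \cite{mp26} follows, with $k$ in place of $\sqrt k$. On a $k$-regular expander, $\lambda=O(\log n+n/k)$.

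The proof is an induction by deletion and contraction. Its outline comes from Feder and Mihail's proof of negative association for balanced matroids \cite{fm92}, which Lyons \cite{lyons03} also used to compare determinantal measures. At each step one picks an edge that is positively correlated with a given increasing function of the tree. The new observation is that random mappings fit into this induction. If exactly one of two adjacent vertices chooses the other, what remains is the random mapping of the contracted network. This event is never more likely than the event that the tree joins the two vertices by an edge. If each chooses the other, a cycle has been found, and we may discard its two edges.

\subsection{The Main Application}

Pemantle and Peres \cite{pp14} proved Gaussian concentration, with variance of order $n$, for Lipschitz functions of a random spanning tree, such as its number of leaves. Following the method of \cite{heilman22}, we can instead transfer Chernoff bounds from the mapping. The resulting bounds have an explicit center $m$ and exponents that scale with $m$, at the price of an additive error.

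\begin{lemma}[\embolden{Main Application to Leaves}]\label{mainapp}
Let $G$ be a connected network with at least two vertices, and let $S\subset V$. Let $N$ be the number of leaves of $T$ in $S$. Let $m:=\sum_{x\in S}\prod_{y\in V}(1-p(y,x))$ and $\lambda:=\E c(f)$. Then for all $t>0$,
$$\P(N\leq(1-s)m-8\lambda-4t)\leq e^{-s^2m/2}+e^{-t},\qquad\forall\,0<s<1,$$
$$\P(N\geq(1+s)m+8\lambda+4t)\leq e^{-s^2m/(2+s)}+e^{-t},\qquad\forall\,s>0.$$
\end{lemma}

For example, $\lambda=O(\log n)$ on simple unweighted graphs whose minimum degree is at least a fixed multiple of $n$.

\subsection{Organization}

\begin{itemize}
\item The main step is the domination inequality, Lemma \ref{domlem}.
\item The couplings of Theorems \ref{thm1} and \ref{thm2}, and Corollary \ref{bijcor}, are deduced from it in Section \ref{seccoup}.
\item The optimality of $4$ and of $3-2\sqrt2$ is shown in Section \ref{secopt}.
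\item Lemma \ref{mainapp} is proved in Section \ref{secineq}.
\item Section \ref{sectools} states the known results that we use.
\item The Appendix, Section \ref{secapp}, estimates $c(f)$. The proofs of Theorems \ref{thm1} and \ref{thm2} do not depend on it.
\end{itemize}

\section{Tree/Endofunction Couplings}

We identify a forest with its set of edges. For $I\subset E$ let $w(I):=\sum_{e\in I}w(e)$, and let $\ell(v)$ be the total weight of the loops at $v$. Throughout, $\theta_0:=3-2\sqrt2$.

\subsection{Opening the Cycles}

For the induction we must allow disconnected networks, and vertices that choose no edge.

\begin{definition}[\embolden{Idle Vertices}]
Let $G$ be a network and let $B\subset V$. The vertices of $B$ are \textbf{idle} and the others are \textbf{active}. The pair $(G,B)$ is \textbf{admissible} if every active vertex has an incident edge. It is \textbf{lazy} if $\ell(v)\geq\theta_0d(v)$ for every active $v$. Mappings and the random mapping on an admissible pair are defined as before, except that only active vertices choose edges. In particular, cycles consist of active vertices.
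\end{definition}

\begin{definition}[\embolden{Cuts and Openings}]
Let $j\in\{1,2\}$, and let $f$ be a mapping on $(G,B)$. A \textbf{$j$-cut} of $f$ is a set $Z$ of vertices on cycles of $f$ that contains at least one and at most $j$ vertices of each cycle. The corresponding \textbf{$j$-opening} of $f$ is the edge set
$$\{e_f(v)\colon v\in V\setminus(B\cup Z)\}.$$
\end{definition}

The edges listed here are distinct, since two vertices that choose the same edge form a cycle, and $Z$ contains one of them.

\begin{example}
On the complete graph with vertices $1,\ldots,6$, let $f$ have cycles $(1\,2\,3)$ and $(4\,5)$, and let $f(6)=1$. Then $\{1,2,4\}$ is a $2$-cut, and its opening consists of the edges $\{3,1\}$, $\{5,4\}$ and $\{6,1\}$.
\end{example}

\begin{lemma}[\embolden{Counting Changed Edges}]\label{countlem}
Let $G$ be connected, let $f$ be a mapping on $G$ with no idle vertices, and let $T$ be a spanning tree. Then
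\begin{equation}\label{counteq}
\abs{E(f)\,\Delta\,E(T)}=2\abs{E(f)\setminus E(T)}-1\geq2c(f)-1.
\end{equation}
If equality holds in the last step, then $E(f)\setminus E(T)$ consists of exactly one edge from each cycle, counted with multiplicity. If $T$ contains a $j$-opening of $f$, then $\abs{E(f)\,\Delta\,E(T)}\leq2jc(f)-1$.
\end{lemma}
\begin{proof}
The identity holds because $E(f)$ has $n$ elements and $E(T)$ has $n-1$. The edges chosen along a cycle of $f$ form a loop, a doubled edge, or a circuit of $G$. So each cycle contributes at least one element to $E(f)\setminus E(T)$, and different cycles use different edges. This gives the inequality and its equality case. If $T$ contains the opening of a $j$-cut $Z$, then $\abs{E(f)\setminus E(T)}\leq\abs{Z}\leq jc(f)$.
\end{proof}

\subsection{Deletion and Contraction}

For a network $G$, let $T_G$ be the union of independent random spanning trees of its components. A \textbf{bundle} is the set $I$ of all edges joining two given distinct adjacent vertices $u$ and $v$. Let $G-I$ be the network with $I$ deleted. Let $G/I$ be obtained from $G-I$ by merging $u$ and $v$ into one vertex $z$. Both networks have edge set $E\setminus I$. Define
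$$r_I:=\P(T_G\cap I\neq\emptyset)>0.$$
Let $\xi$ be a random edge of $I$ with $\P(\xi=e)=w(e)/w(I)$, independent of $T_{G/I}$. The product form of the law of $T_G$ gives the following facts.
\begin{itemize}
\item[(a)] Given $T_G\cap I\neq\emptyset$, the forest $T_G$ has the law of $T_{G/I}\cup\{\xi\}$.
\item[(b)] If $r_I<1$, then given $T_G\cap I=\emptyset$, the forest $T_G$ has the law of $T_{G-I}$.
\item[(c)] If $r_I=1$, then $u$ and $v$ are disconnected in $G-I$, and $T_G\setminus I$ has the law of $T_{G-I}$.
\end{itemize}

A real function $\Phi$ on the subsets of $E$ is \textbf{increasing} if $\Phi(F)\leq\Phi(F')$ whenever $F\subset F'$. The next lemma is the averaging argument of Feder and Mihail \cite{fm92}.

\begin{lemma}[\embolden{Choice of a Bundle}]\label{fmlem}
Let $\Phi$ be increasing, and suppose $G$ has an edge that is not a loop. Then there is a bundle $I$ such that the numbers
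$$\phi_0:=\E\Phi(T_{G-I}),\qquad\phi_1:=\E\Phi(T_{G/I}\cup\{\xi\})$$
satisfy $\phi_0\leq\phi_1$ and $\E\Phi(T_G)=(1-r_I)\phi_0+r_I\phi_1$.
\end{lemma}
\begin{proof}
The identity holds for every bundle, by (a) and (b). The forest $T_G$ has a nonrandom number of edges, no loops, and at most one edge in each bundle. So $\sum_I1_{\{T_G\cap I\neq\emptyset\}}$ is constant, and
$$\sum_Ir_I\Big(\E[\Phi(T_G)\mid T_G\cap I\neq\emptyset]-\E\Phi(T_G)\Big)=0.$$
Hence some bundle has $\phi_1\geq\E\Phi(T_G)$. If $r_I<1$, the identity then gives $\phi_0\leq\phi_1$. If $r_I=1$, then $\phi_0\leq\E\Phi(T_G)=\phi_1$ by (c), since $\Phi$ is increasing.
\end{proof}

We now compare the chance that the tree uses a bundle with the chance that the mapping uses it.

\begin{lemma}[\embolden{Comparison on One Bundle}]\label{eleclem}
Let $(G,B)$ be admissible, and let $I$ be the bundle joining $u$ and $v$. Let $a:=w(I)/d(u)$ if $u$ is active, and $a:=0$ if $u$ is idle. Define $b$ in the same way for $v$. Then
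\begin{equation}\label{qeq2}
r_I\geq a+b-2ab.
\end{equation}
If $(G,B)$ is lazy, then
\begin{equation}\label{qeq1}
r_I\geq a+b-ab.
\end{equation}
\end{lemma}
\begin{proof}
Suppose $x,y\in[0,1]$ satisfy
\begin{equation}\label{xyeq}
x\,(d(u)-\ell(u))\leq w(I),\qquad y\,(d(v)-\ell(v))\leq w(I).
\end{equation}
We claim that
\begin{equation}\label{shorteq}
(1-r_I)(1-xy)\leq(1-x)(1-y).
\end{equation}
By continuity, we may assume $0<x,y<1$. Let $\alpha:=w(I)(1-x)/x$ and $\beta:=w(I)(1-y)/y$. By \eqref{xyeq}, the edges from $u$ to $V\setminus\{u,v\}$ have total weight at most $\alpha$, and those from $v$ have total weight at most $\beta$. Merge $V\setminus\{u,v\}$ into one vertex (add a vertex if this set is empty), and raise these two total weights to $\alpha$ and $\beta$. By Theorem \ref{kirchhoff}, the effective conductance $\mathcal C$ between $u$ and $v$ in $G$ is at most $w(I)+\alpha\beta/(\alpha+\beta)$, and
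$$1-r_I=1-\frac{w(I)}{\mathcal C}\leq\frac{\alpha\beta}{\alpha\beta+w(I)(\alpha+\beta)}=\frac{(1-x)(1-y)}{1-xy}.$$
This proves \eqref{shorteq}. Taking $x=a$ and $y=b$ gives $r_I(1-ab)\geq a+b-2ab$, which implies \eqref{qeq2}.

Now let $(G,B)$ be lazy. Put $\eta:=1-\theta_0=2\sqrt2-2$, $x:=a/\eta$ and $y:=b/\eta$. If $u$ is active, then $w(I)\leq d(u)-\ell(u)\leq\eta d(u)$, and similarly for $v$. So $x,y\in[0,1]$ and \eqref{xyeq} holds. If $x=1$, then $I$ contains all non-loop edges at $u$, so $r_I=1$ and \eqref{qeq1} is clear. We may therefore assume $xy<1$. Since $2-2\eta=\eta^2/2$ and $\eta^2-2\eta=-\sqrt2\,\eta^2$, we have
$$(1+x)(1-\eta x)^2-(1-x)=\eta^2x\Big(x-\frac1{\sqrt2}\Big)^2\geq0.$$
Multiplying by $1-x$ and taking square roots gives $1-x\leq(1-a)\sqrt{1-x^2}$. Likewise $1-y\leq(1-b)\sqrt{1-y^2}$. Since $(1-x^2)(1-y^2)\leq(1-xy)^2$, we get
$$(1-x)(1-y)\leq(1-a)(1-b)(1-xy).$$
So $1-r_I\leq(1-a)(1-b)$ by \eqref{shorteq}, which is \eqref{qeq1}.
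\end{proof}

\subsection{The Domination Inequality}

For a function $\Phi$ on the subsets of $E$ and a mapping $f$, define
$$\Phi_j(f):=\min\{\Phi(F)\colon F\text{ is a $j$-opening of }f\}.$$

\begin{lemma}[\embolden{Domination}]\label{domlem}
Let $(G,B)$ be admissible, let $f$ be the random mapping on $(G,B)$, and let $\Phi$ be increasing. Suppose either that $j=2$, or that $j=1$ and $(G,B)$ is lazy. Then
$$\E\Phi_j(f)\leq\E\Phi(T_G).$$
\end{lemma}
\begin{proof}
We fix $j$ and induct on the number of non-loop edges, for all $(G,B)$ and $\Phi$ simultaneously. If there are no such edges, every active vertex is a fixed point. The only opening is then empty, as is $T_G$, so both sides equal $\Phi(\emptyset)$.

Otherwise, take $I,\phi_0,\phi_1$ from Lemma \ref{fmlem}. Let $u,v$ be the endpoints of $I$, and let $a,b$ be as in Lemma \ref{eleclem}. For $i\in\{0,1,2\}$, let $A_i$ be the event that exactly $i$ of the vertices $u,v$ choose an edge of $I$. Then
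$$\P(A_1)=a+b-2ab,\qquad\P(A_2)=ab.$$
We bound $\E[\Phi_j(f)\mid A_i]$ for each $A_i$ of positive probability.

In each case we pass to a pair whose network is $G-I$ or $G/I$, and so has fewer non-loop edges. The new pair is admissible, because each of its active vertices will have chosen an edge outside $I$. It is also lazy if $(G,B)$ is lazy. Indeed, deleting $I$ leaves $\ell$ unchanged and does not increase $d$. The merged vertex $z$ will be active only when $u$ and $v$ are both active, and then $\ell(z)=\ell(u)+\ell(v)$ and $d(z)\leq d(u)+d(v)$.

\textbf{The event $A_0$}. Given $A_0$, $f$ is the random mapping on $(G-I,B)$. By the inductive hypothesis,
\begin{equation}\label{case0}
\E[\Phi_j(f)\mid A_0]\leq\phi_0.
\end{equation}

\textbf{The event $A_1$}. In $G/I$, declare $z$ active if $u$ and $v$ are both active, and idle otherwise. All other vertices keep their status. On $A_1$, let $\xi$ be the chosen edge of $I$, and define a mapping $f'$ on this new pair as follows. Vertices other than $z$ keep their choices. If $z$ is active, it takes the choice of whichever of $u,v$ did not choose $\xi$.

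The correspondence $f\mapsto(\xi,f')$ is a bijection from $A_1$ onto the product of $I$ with the set of mappings on the new pair. To invert it, we only need to know which of $u,v$ chose $\xi$. If $z$ is idle, only one of them is active. If $z$ is active, its chosen edge is incident in $G$ to exactly one of $u,v$, because $I$ contains all edges between them, and the other vertex chose $\xi$. The product of the weights chosen by $f$ equals $w(\xi)$ times the corresponding product for $f'$. So, given $A_1$, the edge $\xi$ has law $w(\cdot)/w(I)$, and $f'$ is an independent random mapping on the new pair.

Fix $f\in A_1$. By symmetry suppose that $u$ chose $\xi$, so that $f(u)=v$, and rename $z$ as $v$. For each active $x\neq u$, we have $f'(x)=f(x)$ if $f(x)\neq u$, and $f'(x)=v=f(f(x))$ if $f(x)=u$. That is, $f'$ follows $f$ but skips $u$. As $u$ is not a fixed point of $f$, the cycles of $f'$ are exactly the cycles of $f$ with $u$ omitted. Hence every $j$-cut of $f'$ is a $j$-cut of $f$, and its opening for $f$ is its opening for $f'$ together with $\xi$. Condition on $\xi$ and apply the inductive hypothesis to the increasing function $F\mapsto\Phi(F\cup\{\xi\})$. Averaging over $\xi$ gives
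\begin{equation}\label{case1}
\E[\Phi_j(f)\mid A_1]\leq\phi_1.
\end{equation}

\textbf{The event $A_2$}. Now $\{u,v\}$ is a cycle of $f$. Let $f''$ consist of the choices of the remaining active vertices. These are independent of the choices of $u$ and $v$, and the cycles of $f''$ are the remaining cycles of $f$.

If $j=2$, regard $f''$ as the random mapping on $(G-I,B\cup\{u,v\})$. Adding $u$ and $v$ to a $2$-cut of $f''$ gives a $2$-cut of $f$ with the same opening. By the inductive hypothesis,
\begin{equation}\label{case22}
\E[\Phi_2(f)\mid A_2]\leq\phi_0.
\end{equation}
If $j=1$, regard $f''$ as the random mapping on $(G/I,B\cup\{z\})$. Given $A_2$, the edge $\xi:=e_f(u)$ has law $w(\cdot)/w(I)$ and is independent of $f''$. Adding $v$ to a $1$-cut of $f''$ gives a $1$-cut of $f$, and adds $\xi$ to the opening. As in \eqref{case1}, the inductive hypothesis gives
\begin{equation}\label{case21}
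\E[\Phi_1(f)\mid A_2]\leq\phi_1.
\end{equation}

\textbf{Conclusion}. Let $q:=a+b-2ab$ if $j=2$, and let $q:=a+b-ab$ if $j=1$. By \eqref{case0}--\eqref{case21},
$$\E\Phi_j(f)\leq(1-q)\phi_0+q\phi_1.$$
Lemma \ref{eleclem} gives $q\leq r_I$, and Lemma \ref{fmlem} gives $\phi_0\leq\phi_1$. So the right side is at most $(1-r_I)\phi_0+r_I\phi_1=\E\Phi(T_G)$.
\end{proof}

\subsection{From Domination to Couplings and Bijections}\label{seccoup}

\begin{proof}[Construction of the couplings in Theorems \ref{thm1} and \ref{thm2}]
Take $B=\emptyset$, with $j=2$ for Theorem \ref{thm1} and $j=1$ for Theorem \ref{thm2}. Call a mapping and a spanning tree \textbf{compatible} if the tree contains a $j$-opening of the mapping.

Let $\mathcal A$ be any set of mappings on $G$. Define $\Phi(F):=1$ if $F$ contains a $j$-opening of some member of $\mathcal A$, and $\Phi(F):=0$ otherwise. Then $\Phi$ is increasing, $\Phi_j\geq0$, and $\Phi_j=1$ on $\mathcal A$. By Lemma \ref{domlem},
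$$\P(f\in\mathcal A)\leq\E\Phi_j(f)\leq\E\Phi(T)=\P(T\text{ is compatible with some member of }\mathcal A).$$
By Theorem \ref{strassen}, there is a coupling in which $f$ and $T$ are compatible with probability one. Lemma \ref{countlem} then gives \eqref{maineq} when $j=2$, and \eqref{lazyeq} when $j=1$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{bijcor}]
Consider nonnegative arrays $y(f,T)$, indexed by compatible pairs, such that
$$\sum_Ty(f,T)=1\quad\forall\,f,\qquad\qquad\lfloor M\rfloor\leq\sum_fy(f,T)\leq\lceil M\rceil\quad\forall\,T.$$
The probabilities of the coupling, multiplied by the number $\prod_vd(v)$ of mappings, form such an array. The constraint matrix is the incidence matrix of a bipartite graph, so it is totally unimodular, and an integer solution exists. Let $R(f)$ be the unique tree with $y(f,R(f))=1$ in that solution, and apply Lemma \ref{countlem}.
\end{proof}

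\subsection{Optimality}\label{secopt}

The next two propositions complete the proofs of Theorems \ref{thm1} and \ref{thm2}.

\begin{prop}[\embolden{Optimality of $4$}]
For any $K<4$ and $L\in\R$, there is a connected simple graph with unit weights on which every coupling satisfies $\E\abs{E(f)\,\Delta\,E(T)}>K\,\E c(f)+L$.
\end{prop}
\begin{proof}
We may assume $K\geq0$. Take $k$ disjoint edges $\{u_i,v_i\}$ and $h\geq1$ further vertices, called hubs. Join every $u_i$ and every $v_i$ to every hub. A cycle of $f$ either contains a hub or is one of the pairs $\{u_i,v_i\}$. Since cycles are disjoint,
$$\E c(f)\leq h+\frac{k}{(h+1)^2}.$$
The function equal to $1$ at $u_i$, to $-1$ at $v_i$, and to $0$ elsewhere is harmonic off $\{u_i,v_i\}$. It sends current $h+2$ across a voltage difference of $2$. By Theorem \ref{kirchhoff}, $T$ contains $\{u_i,v_i\}$ with probability $2/(h+2)$. The expected multiplicity of this edge in $E(f)$ is $2/(h+1)$. So in any coupling, \eqref{counteq} gives
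$$\E\abs{E(f)\,\Delta\,E(T)}\geq2k\Big(\frac2{h+1}-\frac2{h+2}\Big)-1=\frac{4(h+1)}{h+2}\cdot\frac{k}{(h+1)^2}-1.$$
Choose $h$ so that $4(h+1)/(h+2)>K$, and then take $k$ large.
\end{proof}

\begin{prop}[\embolden{Optimality of $3-2\sqrt2$}]
Let $0<\theta<\theta_0$. There is a connected network on three vertices, with $p(x,x)\geq\theta$ at each vertex $x$, on which no coupling satisfies \eqref{lazyeq} with probability one.
\end{prop}
\begin{proof}
Let $a:=2-\sqrt2$. On the vertices $u,v,o$, give the edge $e=\{u,v\}$ weight $a$, and give each of $\{u,o\}$ and $\{v,o\}$ weight $1-\theta-a>0$. Put loops of weight $\theta$ at $u$ and $v$, and a loop of weight $W$ at $o$. Then $p(u,u)=p(v,v)=\theta$, and $p(o,o)\to1$ as $W\to\infty$. Since $1-\theta+a>\sqrt2$, Theorem \ref{kirchhoff} gives
$$\P(e\in T)=\frac{2a}{1-\theta+a}<2\sqrt2-2,$$
and this probability does not depend on $W$.

Let $A$ be the event that $f(o)=o$ and $e\in E(f)$. As $W\to\infty$,
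$$\P(A)\to1-(1-a)^2=2\sqrt2-2.$$
On $A$, either $e$ lies on no cycle of $f$, or it appears twice in $E(f)$ and forms the cycle $\{u,v\}$. In both cases, the equality case of Lemma \ref{countlem} shows that \eqref{lazyeq} forces $e\in T$. For large $W$ we have $p(o,o)\geq\theta$ and $\P(A)>\P(e\in T)$, so the coupling cannot exist.
\end{proof}

\begin{remark}
It is essential that the network be undirected. Consider the Markov chain on $\{0,\ldots,n\}$ in which each $i<n$ moves to $i+1$ or to $0$ with probability $1/2$ each, while $n$ moves to $0$ with probability $\epsilon$ and otherwise stays. Every cycle of its random mapping contains $0$ or equals $\{n\}$, so $c(f)\leq2$. Weight each spanning tree directed towards a root by the product of its transition probabilities. As $\epsilon\to0$, the random tree equals the path $0\to1\to\cdots\to n$ with probability tending to one. The mapping misses about $n/2$ edges of this path on average. So no bound in terms of $c(f)$ alone holds for general Markov chains.
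\end{remark}

\section{Inequalities From Mappings to Trees}\label{secineq}

In this section $G$ is a connected network with at least two vertices, and $\lambda=\E c(f)$. Combining \eqref{maineq} with Lemma \ref{cycletail} gives a general transfer principle.

\begin{prop}
Let $\Psi$ be a real function on multisets of edges that changes by at most $1$ when one edge is added or removed. Under the coupling of Theorem \ref{thm1},
$$\P\big(\abs{\Psi(E(T))-\Psi(E(f))}\geq8\lambda+4t\big)\leq e^{-t},\qquad\forall\,t>0.$$
\end{prop}

For leaves we use the location of the deleted edges, which gives a better constant than the Lipschitz bound would.

\begin{proof}[Proof of Lemma \ref{mainapp}]
Let $N':=\abs{S\setminus f(V)}$, so that $\E N'=m$. Couple $f$ and $T$ so that $T$ contains the opening $F$ of a $2$-cut $Z$ of $f$. Then $T\setminus F$ has $\abs{Z}-1$ edges.

A vertex outside $f(V)$ is not on a cycle, and it has degree exactly one in $F$. It is therefore a leaf of $T$ unless it is an endpoint of an edge of $T\setminus F$. So $N\geq N'-2\abs{Z}$. Conversely, suppose $x=f(y)$ and $x\notin Z\cup f(Z)$. Then $x,y\notin Z$, and $x\neq y$ because $Z$ contains all fixed points. So $e_f(x)$ and $e_f(y)$ are two distinct edges of $F$ at $x$, and $x$ is not a leaf of $T$. So $N\leq N'+2\abs{Z}$. Altogether,
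$$\abs{N-N'}\leq2\abs{Z}\leq4c(f).$$
By Lemma \ref{cycletail}, the right side is less than $8\lambda+4t$ with probability at least $1-e^{-t}$. Finally, $N'$ is the number of empty bins in $S$ when each $y\in V$ independently throws a ball into the bin $f(y)$. Lemma \ref{chernoff} and a union bound finish the proof.
\end{proof}

\begin{remark}
The application in \cite{heilman22} conditions the tree on a given vertex set being independent. Conditioning $T$ to avoid a set of edges, when this has positive probability, gives the random spanning tree of the network with those edges deleted. So Theorem \ref{thm1} and Lemma \ref{mainapp} also apply to such conditioned trees, with $f$ taken on the smaller network.
\end{remark}

\section{Standard Tools}\label{sectools}

We have used the following known results.

\begin{theorem}[\embolden{Kirchhoff's Formula and Rayleigh Monotonicity}, {\cite[Chapters 2 and 4]{lp16}}]\label{kirchhoff}
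View the weights of a network $G$ as conductances. Let $e$ join distinct vertices $u$ and $v$, and let $\mathcal C$ be the effective conductance between them. Then $\P(e\in T_G)=w(e)/\mathcal C$. Moreover, $\mathcal C$ does not decrease when edges are added, weights are increased, or vertices other than $u,v$ are merged.
\end{theorem}

\begin{theorem}[\embolden{Strassen's Theorem, Finite Case}, {\cite{strassen65}}]\label{strassen}
Let $\mu$ and $\nu$ be probability measures on finite sets $X$ and $Y$, and let $\mathcal R\subset X\times Y$. Suppose that for all $A\subset X$,
$$\mu(A)\leq\nu(\{y\in Y\colon(x,y)\in\mathcal R\text{ for some }x\in A\}).$$
Then some coupling of $\mu$ and $\nu$ is supported on $\mathcal R$.
\end{theorem}

\begin{lemma}[\embolden{Chernoff Bounds for Empty Bins}, {\cite{dr98}}]\label{chernoff}
Throw finitely many balls into bins independently, not necessarily with the same distribution. The indicators that the bins are empty are negatively associated. Consequently, if $N'$ is the number of empty bins in a fixed set of bins and $m=\E N'$, then
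$$\P(N'\leq(1-s)m)\leq e^{-s^2m/2},\qquad\forall\,0<s<1,$$
$$\P(N'\geq(1+s)m)\leq e^{-s^2m/(2+s)},\qquad\forall\,s>0.$$
\end{lemma}

\section{Appendix: Cycle Distributions}\label{secapp}

Let $f$ be the random mapping on a connected network with $n\geq2$ vertices, and let $\lambda=\E c(f)$.

\begin{lemma}[\embolden{Upper Tail of the Number of Cycles}]\label{cycletail}
For all $t>0$, $\P(c(f)\geq2\lambda+t)\leq e^{-t}$.
\end{lemma}
\begin{proof}
For each cyclically ordered list $\gamma$ of distinct vertices, let $X_\gamma$ be the indicator that $\gamma$ is a cycle of $f$. Then $c(f)=\sum_\gamma X_\gamma$. A product of distinct indicators $X_\gamma$ vanishes if two of the lists share a vertex, and otherwise its factors are independent. Expanding the product below, we obtain
$$\E e^{c(f)}=\E\prod_\gamma\big(1+(e-1)X_\gamma\big)\leq\prod_\gamma\big(1+(e-1)\E X_\gamma\big)\leq e^{2\lambda}.$$
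Now apply Markov's inequality.
\end{proof}

\begin{lemma}[\embolden{Expected Number of Cycles}]\label{cyclemean}
Let $k$ be a positive integer.
\begin{itemize}
\item[(i)] If $p(u,v)\leq1/k$ for all $u,v\in V$, then $\lambda\leq(n/k)(2+\log k)$.
\item[(ii)] Let $G$ be simple and $k$-regular with unit weights. If all eigenvalues of $p$ other than $1$ have absolute value at most $\rho<1$, then $\lambda\leq\log n+n/(2k(1-\rho))$.
\end{itemize}
\end{lemma}
\begin{proof}
The expected number of cycles of length $i$ is at most $\operatorname{tr}(p^i)/i$. In case (i), every entry of $p^i$ is at most $1/k$, so $\operatorname{tr}(p^i)\leq n/k$. Sum over $1\leq i\leq k$, and note that at most $n/k$ cycles have length greater than $k$. In case (ii), there are no fixed points and $\operatorname{tr}(p^2)=n/k$. So $\operatorname{tr}(p^i)\leq1+\rho^{i-2}n/k$ for $i\geq2$, and we sum over $2\leq i\leq n$.
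\end{proof}

\end{document}
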